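# A Nearly Linearly Convergent Spectral Bundle Method for Sparse Semidefinite Programs with Any Bundle Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— Spectral bundle methods solve semidefinite programs (SDPs) using a few extreme eigenvectors per iteration. For chordally sparse SDPs with a strictly complementary solution, Mojtahedi, Liao, and Zheng proved an iteration bound of $\mathcal O(1/\epsilon)$. The known linear rates for spectral bundle methods need a bundle at least as large as the rank of a solution. In this paper, we obtain the bound $\mathcal O(\log^2(1/\epsilon))$ for every bundle size, including one eigenvector per clique. We keep the spectral model and its update, add a constant cut to the master problem, and change the rule for moving the reference point. The bound is global and covers the objective value, primal and dual feasibility, and the duality gap. It needs no uniqueness, no nondegeneracy, and no knowledge of the optimal value or of growth constants. Without strict complementarity, the same algorithm takes $\mathcal O(1/\epsilon^2)$ iterations.**

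## I. Introduction

A semidefinite program (SDP) optimizes a linear function over an affine section of the positive semidefinite (PSD) cone. Given $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$, the problem and its dual read

$$\min_{X\succeq0}\{\langle C,X\rangle:\mathcal A(X)=b\},\qquad \max_y\{b^{\mathsf T}y: C-\mathcal A^*(y)\succeq0\},\tag{1}$$

where $\mathcal A(X)_i=\langle A_i,X\rangle$. Large instances from control and combinatorial optimization are often sparse, and chordal decomposition splits their PSD constraint into overlapping blocks [1], [2].

The spectral bundle method of Helmberg and Rendl [3] accesses a PSD constraint only through extreme eigenvectors. Its model keeps $r_{\rm c}$ current vectors, $r_{\rm p}$ past vectors, and one aggregate matrix. Ding and Grimmer [4] derived primal-dual rates for it from general bundle theory [5], and a primal version appears in [6]. Mojtahedi, Liao, and Zheng [7] extended the method to sparse SDPs. For any $r_{\rm c}\ge1$ and $r_{\rm p}\ge0$, their Theorem 2 gives objective error $\epsilon$, with dual residual and duality gap $\sqrt\epsilon$, in $\mathcal O(1/\epsilon^3)$ iterations. The count drops to $\mathcal O(1/\epsilon)$ under strict complementarity.

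Faster rates are known for large bundles. The linear rates in [4], [6] require $r_{\rm c}$ to reach the largest nullity of the penalized matrix over the solution set. For multi-block problems, Liu et al. [8] recently obtained $\mathcal O(1/\epsilon^2)$ in general and $\mathcal O(1/\epsilon)$ under quadratic growth. Their local linear rate needs a uniqueness assumption and a subspace that captures the optimal rank. The linear rate of Lin and Zhang [9] for piecewise smooth functions similarly needs as many cuts as there are pieces.

Other first-order methods also converge quickly under suitable conditions. ADMM is locally linear at a strictly complementary limit [10], and the log-determinant method of Ding and Yang [11] is globally linear when a strictly complementary solution exists. Both work with whole PSD blocks. Garber [12] obtains a linear rate from leading eigenvectors, for smooth objectives over the spectrahedron without further affine constraints. Closest to our analysis is the work of Davis and Jiang [13]; see also [14]. Their Goldstein-type method uses $\mathcal O(\log^3(1/\epsilon))$ subgradients near an isolated minimizer on a smooth active manifold. Strict complementarity provides neither an isolated minimizer nor such a manifold.

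In this work, we improve the $\mathcal O(1/\epsilon)$ bound of [7, Theorem 2] to $\mathcal O(\log^2(1/\epsilon))$, under the same hypotheses and for every bundle size. To our knowledge, this is the first polylogarithmic bound for a spectral bundle method without a rank condition. The result concerns a modified algorithm: the model, its update, and the eigenvector cost per iteration are those of [7], but the step control is new. We also replace $\mathcal O(1/\epsilon^3)$ by $\mathcal O(1/\epsilon^2)$. That order is known for related methods [5], [8], and we include it so that one algorithm covers both cases.

Several ingredients are borrowed. Projection onto a level set of the model comes from level methods [15], and projection onto two half-spaces from Haugazeau [16]. The splitting into sharp and flat directions is that of $\mathcal{VU}$-theory [17]. Davis and Jiang [13] showed that aggregation can cancel the sharp component of a subgradient geometrically. Extrapolation along a valley goes back to Gelfand and Tsetlin [18]. Our new step is a computable test showing that an aggregate cut can be deepened without removing a central part of the solution set. We apply it at two scales.

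Section II recalls the decomposition and the spectral model. Section III describes the growth of the exact penalty. Section IV presents the algorithm and its guarantees, Section V discusses its cost, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

This section fixes the setting of [7]. Throughout, $\|\cdot\|$ is the Frobenius norm.

### A. Chordal decomposition

Let the data lie in the space $\mathbb S^n(\mathcal E,0)$ of symmetric matrices with a chordal pattern $\mathcal E$, whose maximal cliques are $\mathcal C_1,\dots,\mathcal C_p$. Write $X_{[k]}=E_kXE_k^{\mathsf T}$ for the principal submatrix indexed by $\mathcal C_k$. The entries of $X$ on the pattern have a PSD completion exactly when all $X_{[k]}$ are PSD [1]. We therefore work with

$$\min_{X\in\mathcal X_0}\ \langle C,X\rangle\quad\text{subject to}\quad X_{[k]}\succeq0,\quad k=1,\dots,p,\tag{2}$$

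$$\max_{y,\,Y_k\succeq0}\ b^{\mathsf T}y\quad\text{subject to}\quad C-\mathcal A^*(y)=\sum_kE_k^{\mathsf T}Y_kE_k,\tag{3}$$

where $\mathcal X_0=\{X\in\mathbb S^n(\mathcal E,0):\mathcal A(X)=b\}$. Let $\mathcal H$ be the linear subspace parallel to $\mathcal X_0$.

*Assumption 1:* Problems (2) and (3) have the same optimal value $G^\star$, and their solution sets $\mathcal P^\star$ and $\mathcal D^\star$ are nonempty and compact. The penalty parameter satisfies $\rho\ge1+\max_{\mathcal D^\star}\max_k\operatorname{tr}Y_k$.

The hypotheses of [7, Theorem 2] imply Assumption 1, which is in force from now on.

*Definition 1 (strict complementarity):* Strict complementarity holds if some optimal pair satisfies $\operatorname{rank}X_{[k]}+\operatorname{rank}Y_k=|\mathcal C_k|$ for all $k$.

### B. Spectral models

The penalized objective on $\mathcal X_0$ is

$$G(X)=\langle C,X\rangle+\rho\sum_k\nu_k(X),\qquad \nu_k(X)=\max\{0,\lambda_{\max}(-X_{[k]})\}.$$

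Let $\mathcal W$ be the set of tuples $W=(W_k)$ with $W_k\succeq0$ and $\operatorname{tr}W_k\le1$. For $W\in\mathcal W$, choose $y(W)$ by least squares, so that

$$s(W):=C-\rho\sum_kE_k^{\mathsf T}W_kE_k-\mathcal A^*(y(W))\in\mathcal H.$$

Then $\|s(W)\|\le M_0:=\|C\|+\rho p$. Each $W$ defines a cut on $\mathcal X_0$,

$$\ell_W(X):=\langle C,X\rangle-\rho\sum_k\langle W_k,X_{[k]}\rangle=b^{\mathsf T}y(W)+\langle s(W),X\rangle,\tag{4}$$

and $G=\max_{W\in\mathcal W}\ell_W$.

Fix $r_{\rm c}\ge1$ and $r_{\rm p}\ge0$ with $r=r_{\rm c}+r_{\rm p}\le\min_k|\mathcal C_k|$. The model is $\hat G=\max_{W\in\hat{\mathcal W}}\ell_W$, where $\hat{\mathcal W}$ consists of the tuples

$$W_k=\gamma_k\bar W_k+P_kS_kP_k^{\mathsf T},\qquad \gamma_k\ge0,\quad S_k\in\mathbb S^r_+,\quad\gamma_k+\operatorname{tr}S_k\le1.$$

Here $\bar W_k\succeq0$ has unit trace and $P_k$ has $r$ orthonormal columns. To *initialize* the model at $X$, take any such matrices for which the range of $P_k$ contains a top eigenvector of $-X_{[k]}$. Then $\hat G(X)=G(X)$.

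To *update* the model with $W\in\hat{\mathcal W}$ and a point $X^+$, split $S_k=S_k'+S_k''$ spectrally, with the $r_{\rm p}$ largest eigenvalues in $S_k'$. The new $\bar W_k$ is $\gamma_k\bar W_k+P_kS_k''P_k^{\mathsf T}$ scaled to unit trace, or the old one if this matrix vanishes. The range of the new $P_k$ contains the range of $P_kS_k'$ and the top $r_{\rm c}$ eigenvectors of $-X^+_{[k]}$. The new set $\hat{\mathcal W}$ thus contains both $W$ and a tuple attaining $G(X^+)$, so

$$\ell_W\le\hat G_{\rm new}\le G,\qquad \hat G_{\rm new}(X^+)=G(X^+).\tag{5}$$

We use no other property of the update.

## III. Growth of the exact penalty

We first define a computable residual and then describe the geometry behind the fast rate. Write $\Delta(X)=G(X)-G^\star$ and $d(X)=\operatorname{dist}(X,\mathcal P^\star)$.

### A. A primal-dual residual

For any dual solution $(y,\{Y_k\})$ and any $X\in\mathcal X_0$, the constraint in (3) gives

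$$\Delta(X)=\sum_k\langle Y_k,X_{[k]}+\nu_k(X)I\rangle+\sum_k(\rho-\operatorname{tr}Y_k)\nu_k(X).\tag{6}$$

All terms are nonnegative. Hence $\sum_k\nu_k(X)\le\Delta(X)$, and the minimizers of $G$ form the set $\mathcal P^\star$. For $Z\in\mathcal X_0$ and $W\in\mathcal W$, define

$$\operatorname{res}(Z,W)=G(Z)-\ell_W(Z)+(1+\|Z\|)\,\|s(W)\|.$$

*Proposition 1:* Let $X^\star\in\mathcal P^\star$ and $c_0=(1+\rho)(1+\|X^\star\|)$. If $\operatorname{res}(Z,W)\le\epsilon$ and $y=y(W)$, then

$$G(Z)-G^\star\le c_0\epsilon,\tag{7a}$$

$$\Big\|\rho\sum_kE_k^{\mathsf T}W_kE_k-C+\mathcal A^*(y)\Big\|\le\epsilon,\qquad W_k\succeq0,\tag{7b}$$

$$\mathcal A(Z)=b,\qquad\lambda_{\min}(Z_{[k]})\ge-c_0\epsilon,\quad k=1,\dots,p,\tag{7c}$$

$$|\langle C,Z\rangle-b^{\mathsf T}y|\le c_0\epsilon.\tag{7d}$$

After $\epsilon$ is rescaled by the constant $c_0$, these are the four conclusions of [7, Theorem 2], with $\epsilon$ in place of $\sqrt\epsilon$ for the dual residual and the gap.

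### B. Sharp, quadratic, and flat directions

*Definition 2 (admissible parameters):* Fix $\Omega_0\in\mathcal X_0$. Consider positive numbers $(M,L,D,\sigma,\mu,\tau)$ with $\sigma\le M$, $\mu\le L$, $\tau\le D$, and $\|s(W)\|\le M$ for all $W\in\mathcal W$. They are *admissible* if there are $X^{\rm c}\in\mathcal P^\star$ and subspaces $\mathcal T\subseteq\mathcal U\subseteq\mathcal H$ such that

$$\mathcal P^\star\subseteq X^{\rm c}+\mathcal T,\qquad\|\Omega_0-X^{\rm c}\|\le D,\qquad\Delta(\Omega_0)\le LD^2,$$

and

$$\Delta(X)\ge\sigma\|\Pi_{\mathcal V}(X-X^{\rm c})\|\qquad(X\in\mathcal X_0),\tag{8a}$$

$$\Delta(\hat X+U)\le L\|U\|^2\qquad(\hat X\in\mathcal K,\ U\in\mathcal U),\tag{8b}$$

$$\Delta(X)\ge\mu\,d(X)^2\qquad(X\in\mathcal X_0,\ d(X)\le D).\tag{8c}$$

Here $\mathcal V=\mathcal H\cap\mathcal U^\perp$, the symbol $\Pi$ denotes orthogonal projection, and

$$\mathcal K=\{X^{\rm c}+H:H\in\mathcal T,\ \|H\|\le\tau\}.$$

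We call $\mathcal K$ the *core*. By (8b), it consists of optimal points. The algorithm never needs to know $X^{\rm c}$ or the subspaces.

*Proposition 2:* Under strict complementarity, the parameters

$$M=L=D=\kappa,\qquad\sigma=\tau=\kappa^{-1},\qquad\mu=\kappa^{-2}\tag{9}$$

are admissible for all sufficiently large $\kappa$.

Condition (8c) is the known quadratic growth property [19], [4], [7]. The $\mathcal O(1/\epsilon)$ analysis uses only this condition. Our improvement comes from using (8a) and (8b) as well.

For an example, take the tridiagonal $3\times3$ pattern and minimize $X_{22}$ subject to $X_{11}+X_{33}=1$. The solutions form a segment parameterized by $t=X_{11}\in[0,1]$, and strict complementarity holds for $0<t<1$. For such $t$, the least feasible $X_{22}$ is $\max\{X_{12}^2/t,\ X_{23}^2/(1-t)\}$. This function is nonsmooth, and its curvature is unbounded near the ends of the segment. For this reason, (8b) is required only at the core.

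## IV. A spectral bundle method with a nearly linear rate

We now describe the master problem, the step control, and the resulting guarantees.

### A. A truncated master problem

Given a reference point $\Omega\in\mathcal X_0$ and a level $\lambda$, we compute

$$X^+=\operatorname*{argmin}_{X\in\mathcal X_0}\ \max\{\hat G(X),\lambda\}+\frac\alpha2\|X-\Omega\|^2.\tag{10}$$

*Proposition 3:* Suppose $\hat G(\Omega)>\lambda$, and let $(\theta,W)$ solve

$$\max_{\theta\in[0,1],\ W\in\hat{\mathcal W}}\ (1-\theta)\lambda+\theta\ell_W(\Omega)-\frac{\theta^2}{2\alpha}\|s(W)\|^2.\tag{11}$$

Then $\theta>0$, $X^+=\Omega-\theta s(W)/\alpha$, and $\ell_W(X^+)=\hat G(X^+)\ge\lambda$. The last inequality is an equality if $\theta<1$.

Omitting the level and fixing $\theta=1$ gives the master problem of [7].

### B. The algorithm

From parameters $(M,L,D,\sigma,\mu,\tau)$, define

$$\alpha=8L,\qquad K=1+4096(L/\mu)^2,\qquad\eta=\frac{\sigma}{4K},\qquad c=\frac{\eta\mu}{512LM}.$$

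The inner routine receives a point $X$, a radius $R$, and an upper estimate $\bar G$ of $G^\star$. With admissible parameters, it returns either a primal-dual *pair* certifying $d(X)\le R$, or a *direction* separating $X$ from the core with margin $cR$.

**Algorithm 1** $\operatorname{Probe}(X,R,\bar G)$

Set $\delta=\mu R/4$, $w=\delta/\alpha$, and $e=\delta w/4$. At all times, the level is $\lambda=\min\{G(Z)-e,\ \bar G+4LR^2\}$.

1. Set $\Omega=Z=X$, initialize the model at $X$, and set $\Gamma=G(X)-\lambda$.
2. If $\Gamma\ge\max\{2e,\eta w/8\}$, take $W$ with $\ell_W(X)=G(X)$ and **return the direction** $s(W)/\|s(W)\|$.
3. Solve (11) to get $W$ and $X^+$. Put $s=s(W)$ and $h=\|X^+-\Omega\|$.
4. If $\|s\|\le\delta$, **return the pair** $(Z,W)$.
5. Update the model with $(W,X^+)$. If $G(X^+)<G(Z)$, set $Z=X^+$. Then set $\Gamma^+=G(X^+)-\lambda$.
6. If $h\ge w$ or $\eta h\ge\max\{\Gamma,\Gamma^+\}$, **return the direction** $s/\|s\|$.
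7. If $\Gamma^+\le\Gamma/2$, set $(\Omega,\Gamma)=(X^+,\Gamma^+)$ (*descent step*). Otherwise keep them (*null step*). Go to line 3.

The second test in line 6 is the essential one. While it fails, null steps lengthen the trial step geometrically. Once it holds, the step is long compared with the objective errors at both ends, so (8a) forces it to lie mostly in $\mathcal U$. Then (8b) gives a margin of order $R$, even if the step itself has length of order $R^2$.

The outer routine repeats this reasoning with $\mathcal T$ in place of $\mathcal U$. It maintains an anchor $B$ and a bound $R$ on $d(B)$.

**Algorithm 2** Spectral bundle method with given parameters

1. Set $B=\Omega_0$, $R=D$, and $\bar G=G(\Omega_0)$.
2. Start a new *round* with $X=B$.
3. Put $h=\|X-B\|$ and $R'=\max\{R/2,h/8\}$. Call $\operatorname{Probe}(X,R',\bar G)$.
4. If it returns a direction $a$, replace $X$ by the projection of $B$ onto
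$$\{X'\in\mathcal X_0:\ \langle B-X,X'-X\rangle\le0,\ \ \langle a,X-X'\rangle\ge cR'\},\tag{12}$$
and go to line 3.
5. Otherwise it returns a pair $(Z,W)$. If $\operatorname{res}(Z,W)\le\epsilon$, **stop** and output the pair. If not, set $\bar G=G(Z)$.
6. If $h\le4R$, set $(B,R)=(X,R/2)$ (*halving*). Otherwise set $(B,R)=(X+\tau(X-B)/h,\ D)$ (*jump*). Go to line 2.

A jump moves the anchor along the solution set toward the core. The number of jumps will be bounded independently of $\epsilon$.

### C. Choice of parameters

Admissible parameters are rarely known. Since the residual is computable, we can search for them while doubling an iteration budget. An *iteration* consists of at most one master problem and at most one computation of $r_{\rm c}$ top eigenvectors per clique. Each initialization of the model counts as an iteration.

**Algorithm 3** Spectral bundle method with parameter search

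For $j=1,2,\dots$, set $\kappa=2^{j/43}$ and $T_j=2^j\lceil\log_2(1/\epsilon)\rceil^2$, and do the following.

1. Run Algorithm 2 with the parameters (9) for at most $T_j$ iterations. Abandon the run if it must normalize a zero vector or project onto an empty set.
2. Initialize the model at $\Omega_0$. Perform $T_j$ null steps with reference point $\Omega_0$, no level, and $\alpha=T_j^{-1/2}$. Test the pair $(X^+,W)$ after each step.

Stop as soon as either phase finds a pair with residual at most $\epsilon$.

### D. Convergence guarantees

Our main result is the following.

*Theorem 1:* Suppose Assumption 1 holds. For any $r_{\rm c}\ge1$, $r_{\rm p}\ge0$, $\Omega_0\in\mathcal X_0$, and $\epsilon\in(0,1/2]$, Algorithm 3 outputs a pair satisfying (7a)–(7d) within $\mathcal O(1/\epsilon^2)$ iterations. If strict complementarity also holds, it does so within

$$\mathcal O\big(\log^2(1/\epsilon)\big)$$

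iterations. The implied constants depend only on the problem data, $\rho$, and $\Omega_0$.

The second bound rests on an explicit estimate.

*Theorem 2:* Let the parameters be admissible, and put

$$R_0=\min\Big\{D,\ \frac{\epsilon}{\mu(1+\|\Omega_0\|+D)}\Big\}.$$

Then Algorithm 2 stops within

$$\mathcal O\left(\Big(\frac D\tau\Big)^2\Big(\frac M\sigma\Big)^4\Big(\frac L\mu\Big)^{10}\log^2\Big(2+\frac{D+M/\mu}{R_0}\Big)\right)\tag{13}$$

iterations, where the implied constant is absolute.

The dimensions and the ranks of the solutions affect (13) only through the admissible parameters.

## V. Implementation and cost

In the variables $(\theta,\theta\gamma_k,\theta S_k)$, problem (11) is a convex quadratic SDP with $p$ blocks of order $r$. It has one more scalar variable than the master problem of [7]. For $(r_{\rm p},r_{\rm c})=(0,1)$, it is a quadratic program in $2p+1$ variables. The projection onto (12) has a closed form. Beyond the model, we store only a fixed number of matrices with pattern $\mathcal E$.

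Table I compares the iteration bounds. To bring all four errors down to order $\epsilon$, the theorem of [7] must be applied with tolerance $\epsilon^2$.

TABLE I: Iteration bounds valid for every bundle size.

| Guarantee | General case | Strict complementarity |
|---|---|---|
| [7], dual residual and gap $\sqrt\epsilon$ | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-1})$ |
| [7], all errors $\epsilon$ | $\mathcal O(\epsilon^{-6})$ | $\mathcal O(\epsilon^{-2})$ |
| Theorem 1, all errors $\epsilon$ | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\log^2(1/\epsilon))$ |

As in [7], eigenvectors and master problems are assumed to be computed exactly. Our constants are conservative and were chosen to keep the proofs short. We report no numerical experiments and make no claim about running time at moderate accuracy.

## VI. Conclusions

Under strict complementarity, a small spectral bundle does not force a polynomial dependence on $1/\epsilon$. With a constant cut and a new rule for the reference point, one eigenvector per clique suffices for primal-dual accuracy $\epsilon$ in $\mathcal O(\log^2(1/\epsilon))$ iterations. This holds for solutions of any rank, including nonunique and degenerate ones. We leave open whether a bundle of fixed size can avoid the second logarithm, and how far the exponents in (13) can be reduced.

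## Appendix

### A. Proof of Proposition 1

Since $G\ge\ell_W$, we have $\|s(W)\|\le\epsilon$, which is (7b). By (4),

$$|G(Z)-b^{\mathsf T}y|\le G(Z)-\ell_W(Z)+\|s(W)\|\|Z\|\le\epsilon.$$

Also $G^\star\ge\ell_W(X^\star)\ge b^{\mathsf T}y-\epsilon\|X^\star\|$. Therefore

$$\sum_k\nu_k(Z)\le\Delta(Z)\le(1+\|X^\star\|)\epsilon,$$

which gives (7a) and (7c). Finally, $|\langle C,Z\rangle-b^{\mathsf T}y|\le\epsilon+\rho\sum_k\nu_k(Z)\le c_0\epsilon$. ∎

### B. Proof of Proposition 2

Let $(X^{\rm c},y^{\rm c},\{Y_k^{\rm c}\})$ be strictly complementary. Let the columns of $N_k$ be an orthonormal basis of $\ker X^{\rm c}_{[k]}=\operatorname{range}Y_k^{\rm c}$, possibly empty. Let $\chi$ be the smallest positive eigenvalue among all the matrices $X^{\rm c}_{[k]}$ and $Y^{\rm c}_k$. Define

$$\mathcal U=\{H\in\mathcal H:N_k^{\mathsf T}H_{[k]}N_k=0\ \ \forall k\},\qquad\mathcal T=\{H\in\mathcal H:H_{[k]}N_k=0\ \ \forall k\}.$$

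In this proof, implied constants depend on the instance but not on $X$.

*Sharp growth.* For $X\in\mathcal X_0$, put $\Delta=\Delta(X)$ and $F_k=X_{[k]}+\nu_k(X)I\succeq0$. Identity (6) gives

$$\nu_k(X)\le\Delta,\qquad\operatorname{tr}(N_k^{\mathsf T}F_kN_k)\le\Delta/\chi.\tag{14}$$

Hence $\|N_k^{\mathsf T}(X-X^{\rm c})_{[k]}N_k\|=\mathcal O(\Delta)$. The linear map $H\mapsto(N_k^{\mathsf T}H_{[k]}N_k)_k$ vanishes on $\mathcal U$ and is injective on $\mathcal V$. This proves (8a) for some $\sigma_0>0$.

*Upper bound.* Put $\tau_0=\chi/4$. Let $X=X^{\rm c}+H+U$, where $H\in\mathcal T$ and $U\in\mathcal U$ have norm at most $\tau_0$. In an orthonormal basis ending with the columns of $N_k$,

$$X_{[k]}=\begin{bmatrix}F&J\\J^{\mathsf T}&0\end{bmatrix},\qquad F\succeq\frac\chi2I,\qquad\|J\|\le\|U\|.$$

A Schur complement gives $\nu_k(X)\le2\|U\|^2/\chi$. Since $\langle Y_k^{\rm c},X_{[k]}\rangle=0$, we get $\Delta(X)\le2\rho p\|U\|^2/\chi$. In particular, $X^{\rm c}+H$ is optimal. If instead $\|U\|>\tau_0$, Lipschitz continuity gives $\Delta(X)\le M_0\|U\|\le M_0\|U\|^2/\tau_0$. Thus (8b) holds for $\tau_0$ and some $L_0$.

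*Quadratic growth.* Suppose $d(X)\le1$. Then $X$ and $\Delta$ are bounded, and (14) gives

$$\|F_kN_k\|^2\le\lambda_{\max}(F_k)\operatorname{tr}(N_k^{\mathsf T}F_kN_k)=\mathcal O(\Delta).$$

So $\|(X-X^{\rm c})_{[k]}N_k\|=\mathcal O(\sqrt\Delta)$. The map $H\mapsto(H_{[k]}N_k)_k$ on $\mathcal H$ has kernel $\mathcal T$. Hence the projection $X'$ of $X$ onto $X^{\rm c}+\mathcal T$ satisfies $\|X-X'\|=\mathcal O(\sqrt\Delta)$. The case $\Delta=0$ shows that $\mathcal P^\star\subseteq X^{\rm c}+\mathcal T$.

Put $\xi=\Delta+\|X-X'\|=\mathcal O(\sqrt\Delta)$. Then $X'_{[k]}\succeq-\xi I$ and $X'_{[k]}N_k=0$. The blocks of

$$X''=\frac{\chi X'+\xi X^{\rm c}}{\chi+\xi}$$

are therefore PSD and annihilate $N_k$, so $X''\in\mathcal P^\star$ by (6). Since $\|X''-X'\|=\mathcal O(\xi)$, there is $\mu_0>0$ with $\Delta(X)\ge\mu_0d(X)^2$ whenever $d(X)\le1$.

For $d(X)>1$, convexity along the segment to the nearest solution gives $\Delta(X)\ge\mu_0d(X)$. Thus (8c) holds for every $D\ge1$ with $\mu=\mu_0/D$. All requirements of Definition 2 now hold for (9) once $\kappa$ is large. ∎

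### C. Proof of Proposition 3

We have

$$\max\{\hat G(X),\lambda\}=\max_{\theta\in[0,1],\,W\in\hat{\mathcal W}}\ (1-\theta)\lambda+\theta\ell_W(X).$$

The expression being maximized is affine in $(\theta,\theta W)$, which ranges over a compact convex set. We may therefore exchange the minimum and maximum in (10). The inner minimizer is $\Omega-\theta s(W)/\alpha$, and substituting it gives (11).

Every solution of (11) forms a saddle point with $X^+$, so it attains the maximum above at $X=X^+$. If $\theta=0$, then $X^+=\Omega$ and $\hat G(\Omega)\le\lambda$, which is excluded. For $\theta>0$, maximality gives $\ell_W(X^+)=\hat G(X^+)\ge\lambda$, with equality when $\theta<1$. ∎

### D. Proof of Theorem 2

We use two lemmas, proved in Appendices F and G. The implied constants in this subsection are absolute.

*Lemma 1:* Let $0<\omega\le1$ and $\bar h>0$. If $h_1,\dots,h_N\ge0$ satisfy

$$h_{i+1}^2\ge h_i^2+\omega^2\max\{\bar h,h_i\}^2\qquad(i<N),$$

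then $N=\mathcal O(\omega^{-2}\log(2+h_N/\bar h))$.

*Lemma 2:* Let the parameters be admissible, and suppose that

$$0<R\le D,\qquad d(X)\le10R,\qquad0\le\bar G-G^\star\le4LR^2.\tag{15}$$

Then $\operatorname{Probe}(X,R,\bar G)$ returns within $\mathcal O\big((M/\eta)^2\log(2+M/(\mu R))\big)$ iterations, and the following hold.

- A returned direction $a$ satisfies $\langle a,X-\hat X\rangle\ge cR$ for all $\hat X\in\mathcal K$.
- If a pair $(Z,W)$ is returned, then $d(X)\le R$, $\|Z-X\|\le R$, $\Delta(Z)\le LR^2$, and $\operatorname{res}(Z,W)\le\frac{\mu R}{4}(1+\|Z\|+R)$.

*Proof of Theorem 2.* We show by induction that every round starts with

$$\|B-X^{\rm c}\|\le D,\qquad d(B)\le R\le D,\qquad0\le\bar G-G^\star\le LR^2.\tag{16}$$

For the first round, this is part of Definition 2.

*Within a round.* We claim that every query point $X$ satisfies

$$\langle B-X,\hat X-X\rangle\le0\qquad\text{for all }\hat X\in\mathcal K.\tag{17}$$

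This is trivial for $X=B$. If (17) holds, then taking $\hat X=X^{\rm c}$ gives

$$h^2+\|X-X^{\rm c}\|^2\le\|B-X^{\rm c}\|^2\le D^2.\tag{18}$$

Consequently $R'\le D$, $d(X)\le R+h\le10R'$, and $\bar G-G^\star\le4LR'^2$. Lemma 2 thus applies with radius $R'$. If a direction is returned, the set (12) contains $\mathcal K$. The projection $X_{\rm new}$ then exists and satisfies (17), which proves the claim.

The two inequalities in (12) also give

$$\|X_{\rm new}-B\|^2\ge h^2+\|X_{\rm new}-X\|^2\ge h^2+(c/8)^2\max\{4R,h\}^2.$$

Apply Lemma 1 with $\omega=c/8$ and $\bar h=4R$. Since $h\le D$, every round ends after $\mathcal O(c^{-2}\log(2+D/R))$ calls. A halving round ends with $h\le4R$ and so takes only $\mathcal O(c^{-2})$ calls.

*Halving.* Here $R'=R/2$. Lemma 2 and (18) give (16) for the next round, and $\|B-X^{\rm c}\|$ does not increase.

*Jump.* Here $d(B)\le R<h/4$ and $d(X)\le R'=h/8$. Put $u=(X-B)/h$. Differences of optimal points lie in $\mathcal T$, so $\|u-\Pi_{\mathcal T}u\|\le3/8$ and hence $\|\Pi_{\mathcal T}u\|\ge0.9$. Applying (17) to $\hat X=X^{\rm c}-\tau\Pi_{\mathcal T}u/\|\Pi_{\mathcal T}u\|$ gives $\langle u,X^{\rm c}-X\rangle\ge0.9\tau$. With (18), we obtain

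$$\|X+\tau u-X^{\rm c}\|^2\le\|X-X^{\rm c}\|^2-0.8\tau^2\le\|B-X^{\rm c}\|^2-0.8\tau^2.$$

Since also $\Delta(Z)\le LD^2$, condition (16) holds for the next round with $R=D$. The same inequality shows that there are at most $1.25(D/\tau)^2$ jumps.

*Total count.* Every returned pair has $\|Z\|\le\|\Omega_0\|+3D$, by (18) and Lemma 2. Its residual is therefore at most $\mu R'(1+\|\Omega_0\|+D)$. So a pair returned with $R'\le R_0$ stops the algorithm.

It follows that every round has $R\ge R_0$ and every call has $R'\ge R_0/2$. Let $\Lambda=\log(2+(D+M/\mu)/R_0)$. There are $\mathcal O(\Lambda)$ consecutive halving rounds at most. Hence the total number of calls is $\mathcal O((D/\tau)^2c^{-2}\Lambda)$, and each takes $\mathcal O((M/\eta)^2\Lambda)$ iterations. Substituting

$$\frac M\eta=\mathcal O\Big(\frac M\sigma\Big(\frac L\mu\Big)^2\Big),\qquad\frac1c=\mathcal O\Big(\frac M\sigma\Big(\frac L\mu\Big)^3\Big)$$

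gives (13). ∎

### E. Proof of Theorem 1

By Proposition 1, any output satisfies (7), whether or not the parameters that produced it were admissible. The first $j$ passes of Algorithm 3 take $\mathcal O(T_j)$ iterations in total.

*With strict complementarity.* For large $\kappa$, the parameters (9) are admissible by Proposition 2, and $R_0\ge\epsilon$. The bound (13) becomes

$$\mathcal O\big(\kappa^{42}\log^2(\kappa/\epsilon)\big)=\mathcal O\big(\kappa^{42}\log^2\kappa\,\log^2(1/\epsilon)\big).$$

The budget is $T_j=\kappa^{43}\lceil\log_2(1/\epsilon)\rceil^2$. Thus the algorithm stops by some pass $j_0$ that does not depend on $\epsilon$, $r_{\rm c}$, or $r_{\rm p}$. The total is $\mathcal O(\log^2(1/\epsilon))$.

*In general.* We analyze the second phase by the standard conditional gradient argument [20]. Put $T=T_j$, which is even, and $\alpha=T^{-1/2}$. Let $X_t$ and $\ell_t$ be the trial point and aggregate cut of step $t\ge0$, and let $s_t=\alpha(\Omega_0-X_t)$ be the slope of $\ell_t$. Define

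$$\phi_t=\ell_t(X_t)+\frac\alpha2\|X_t-\Omega_0\|^2,\qquad\Gamma_t=G(X_t)-\ell_t(X_t).$$

Let $\phi^\star$ be the minimum of $G+\frac\alpha2\|\cdot-\Omega_0\|^2$ on $\mathcal X_0$. Since $\phi_t$ is the master value, $\phi_t\le\phi^\star\le\phi_t+\Gamma_t$.

By (5), the next model dominates $(1-\xi)\ell_t+\xi\ell'$ for all $\xi\in[0,1]$, where $\ell'$ is a cut with $\ell'(X_t)=G(X_t)$. The two slopes differ by at most $2M_0$. Adding the proximal term and minimizing gives

$$\phi_{t+1}\ge\phi_t+\xi\Gamma_t-\xi^2J,\qquad J=2M_0^2/\alpha.\tag{19}$$

With $\xi=2/(t+2)$, induction yields $\phi^\star-\phi_t\le4J/(t+2)$ for $t\ge1$. Now sum (19) with $\xi=2/T$ over $T/2\le t<T$. For some such $t$,

$$\Gamma_t\le10J/T=20M_0^2\alpha.$$

For this $t$,

$$G^\star+\frac\alpha2\|X_t-\Omega_0\|^2\le\phi_t+\Gamma_t\le G^\star+\frac\alpha2d(\Omega_0)^2+20M_0^2\alpha.$$

Hence $\|X_t-\Omega_0\|^2\le d(\Omega_0)^2+40M_0^2$ and $\|s_t\|=\mathcal O(\alpha)$. The residual at step $t$ is therefore $\mathcal O(T^{-1/2})$. The algorithm stops once $T_j$ exceeds a constant multiple of $\epsilon^{-2}$. Since $T_1=\mathcal O(\epsilon^{-2})$ and the budgets double, the total is $\mathcal O(\epsilon^{-2})$. ∎

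### F. Proof of Lemma 1

Each step adds at least $\omega^2\bar h^2$ to $h_i^2$, so $h_i\ge\bar h$ for $i\ge1+\lceil\omega^{-2}\rceil$. Each later step multiplies $h_i^2$ by at least $1+\omega^2\ge2^{\omega^2}$. Thus

$$N\le1+\lceil\omega^{-2}\rceil+2\omega^{-2}\log_2\max\{1,h_N/\bar h\}.\qquad∎$$

### G. Proof of Lemma 2

The definitions of the constants give

$$w\le\frac R{32},\qquad8LR^2=(K-1)e,\qquad cR=\frac{\eta w}{16M}\le\frac w2,\qquad\frac{\eta w}{e}\le\frac{M}{\mu R}.$$

*Step 1: Invariants.* The level never increases, and (15) implies

$$G^\star-e\le\lambda\le G^\star+8LR^2.\tag{20}$$

Consider a point $X'$ evaluated in line 1 or 5, and the excess $\Gamma'=G(X')-\lambda$ recorded there. Since $G(Z)\le G(X')$, we have $\Gamma'\ge e$. By (20), $\Delta(X')\le\Gamma'+8LR^2\le K\Gamma'$. So (8a) yields

$$\|\Pi_{\mathcal V}(X'-X^{\rm c})\|\le\frac{\Gamma'}{4\eta}.\tag{21}$$

Next, $\hat G(\Omega)>\lambda$ whenever line 3 is reached, so Proposition 3 applies. After initialization or a descent step, this holds because the model is exact at $\Omega$ and $\Gamma\ge e$. After a null step, (5) and Proposition 3 for that step give

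$$\hat G_{\rm new}(\Omega)\ge\ell_W(\Omega)=\ell_W(X^+)+h\|s\|>\lambda_{\rm old}\ge\lambda_{\rm new},$$

because $\|s\|>\delta$ and $h=\theta\|s\|/\alpha>0$.

Let $\Gamma_0$ be the excess in line 1. If any descent step occurs, then $\Gamma_0\ge2e$. Since line 2 did not return, this forces $\Gamma_0<\eta w/8$. A descent step has length less than $\Gamma/\eta$ by line 6, and it at least halves $\Gamma$. The total length of the descent steps is thus less than $2\Gamma_0/\eta<w/4$. Moreover, every trial point that passes line 6 has $h<w$. Hence, whenever line 3 is reached,

$$\|\Omega-X\|\le w/4,\qquad\|Z-X\|\le5w/4.\tag{22}$$

*Step 2: Return in line 2.* For $\hat X\in\mathcal K\subseteq\mathcal P^\star$, (20) gives

$$\langle s(W),X-\hat X\rangle\ge G(X)-G^\star\ge\Gamma-e\ge\Gamma/2\ge\eta w/16.$$

So $s(W)\ne0$, and dividing by $\|s(W)\|\le M$ gives the margin $cR$.

*Step 3: Return in line 6.* Here $\|s\|>\delta$, $a=s/\|s\|$, and $\Omega-X^+=ha$. For $\hat X\in\mathcal K$ and $U\in\mathcal U$, (8b) gives

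$$\ell_W(\hat X)+\langle s,U\rangle\le G^\star+L\|U\|^2.$$

Choosing $U=\Pi_{\mathcal U}s/(2L)$ yields

$$\ell_W(\hat X)\le G^\star-\frac{\|\Pi_{\mathcal U}s\|^2}{4L}.$$

On the other hand, $\ell_W(X^+)\ge G^\star-e$ by Proposition 3 and (20). Using $e/\delta=w/4$ and $\delta/(4L)=2w$, we get

$$\langle a,\Omega-\hat X\rangle=h+\frac{\ell_W(X^+)-\ell_W(\hat X)}{\|s\|}\ge h-\frac w4+2w\|\Pi_{\mathcal U}a\|^2.\tag{23}$$

If $h\ge w$, the right side is at least $3w/4$. Otherwise $\eta h\ge\max\{\Gamma,\Gamma^+\}$, and (21) at $\Omega$ and $X^+$ gives

$$h\|\Pi_{\mathcal V}a\|\le\frac{\Gamma+\Gamma^+}{4\eta}\le\frac h2.$$

Then $\|\Pi_{\mathcal U}a\|^2\ge3/4$, and the right side of (23) is at least $5w/4$. In both cases, (22) gives $\langle a,X-\hat X\rangle\ge w/2\ge cR$.

*Step 4: Return in line 4.* Here $\|s\|\le\delta$ and $\ell_W(\Omega)\ge\ell_W(X^+)\ge\lambda$. Since $\ell_W\le G^\star$ on $\mathcal P^\star$, (15) and (22) give

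$$\lambda-G^\star\le\delta\,d(\Omega)\le11\delta R<4LR^2.$$

The level must therefore equal $G(Z)-e$. By (22), $\|Z-\Omega\|\le3w/2$, so

$$G(Z)-\ell_W(Z)\le e+\tfrac32\delta w\le2\delta w\le\delta R/16.$$

This proves the residual bound. It also gives

$$\Delta(Z)\le\delta R/16+\delta\,d(Z).\tag{24}$$

Suppose $d(Z)>R/2$. Apply (8c) at distance $R/2$ along the segment from the nearest solution to $Z$. Convexity then gives $\Delta(Z)\ge\mu(R/2)d(Z)=2\delta\,d(Z)$. With (24), this forces $d(Z)\le R/16$, a contradiction.

Hence $d(Z)\le R/2$, and (24) gives $\Delta(Z)\le\delta R\le LR^2$. Finally, $\|Z-X\|\le5w/4\le R/2$, so $d(X)\le R$.

*Step 5: Number of iterations.* Call an iteration *complete* if it reaches line 7. Apart from the initialization, at most one iteration is not complete. A complete iteration has $\|s\|>\delta$ and $\theta\|s\|/\alpha=h<w=\delta/\alpha$. Thus $\theta<1$, and Proposition 3 shows that $\ell_W(X^+)=\hat G(X^+)$ equals the level used in that master problem.

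Group the complete iterations into blocks separated by descent steps. Within a block, $\Omega$ and $\Gamma$ are fixed, and only the last iteration can be a descent step. Index the trial points, cuts, master levels, and step lengths of a block by $X_i,\ell_i,\lambda_i,h_i$, and put $\Gamma_i^+=G(X_i)-\lambda_{i+1}$. For consecutive iterations in the block, (5) gives

$$\ell_i(X_{i+1})\le\hat G_{i+1}(X_{i+1})=\lambda_{i+1}\le\lambda_i=\ell_i(X_i).$$

The slope of $\ell_i$ is a positive multiple of $\Omega-X_i$. Hence $\langle\Omega-X_i,X_{i+1}-X_i\rangle\le0$, and

$$h_{i+1}^2\ge h_i^2+\|X_{i+1}-X_i\|^2.$$

The model $\hat G_{i+1}$ is $M$-Lipschitz and exact at $X_i$, so $M\|X_{i+1}-X_i\|\ge\Gamma_i^+$. Iteration $i$ was a null step that passed line 6. Therefore $\Gamma<2\Gamma_i^+$ and $\eta h_i<2\Gamma_i^+$. Combining these facts,

$$h_{i+1}^2\ge h_i^2+\Big(\frac{\eta}{2M}\Big)^2\max\Big\{\frac\Gamma\eta,\ h_i\Big\}^2.$$

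Apply Lemma 1 with $\omega=\eta/(2M)$ and $\bar h=\Gamma/\eta$.

A block ending in a descent step has final step length less than $\bar h$, so it contains $\mathcal O((M/\eta)^2)$ iterations. If such blocks occur, $\Gamma$ starts below $\eta w/8$, at least halves after each of them, and stays at least $e$. Their number is thus $\mathcal O(\log(2+\eta w/e))$.

At most one further block remains. In it, $h_i<w$ and $\bar h\ge e/\eta$, so it is finite and contains $\mathcal O((M/\eta)^2\log(2+\eta w/e))$ iterations. Since $\eta w/e\le M/(\mu R)$, the stated bound follows. ∎
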